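# Outlier Rejection with a Global Solver: A Threshold at One Quarter, Optimal Guarantees, and an Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** General-purpose methods for robust spatial perception, such as adaptive trimming and graduated non-convexity, repeatedly call a global least squares solver and reweight the measurements. We determine how well any method of this kind can reject $k$ outliers. The answer depends on the *influence* $\rho$, the largest share of the discrepancy between two models that $k$ measurements can carry. We make three contributions. First, we prove unconditionally that exponentially many calls are needed once $\rho>1/4$, although the problem is well posed up to $\rho=1/2$. Second, we find the optimal approximation ratio for every $\rho<1/4$. It equals $1/(1-2\sqrt{\rho/(1-\rho)})$ up to $\rho=(2-\sqrt2)/4$, and $1/(1-4\rho)^2$ afterwards. Any larger ratio takes $\Theta(k)$ calls, and any smaller ratio takes $e^{\Omega(k)}$. Third, we give a deterministic algorithm, *odds trimming*, that comes arbitrarily close to this ratio for arbitrary residuals and domains, without an initial guess.

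## I. Introduction

Global solvers exist for the outlier-free versions of 3D registration, two-view geometry, and pose graph optimization. Tzoumas, Antonante, and Carlone [1] proposed to use such a solver as a black box for outlier rejection. Their algorithm, ADAPT, solves the problem, discards measurements with large residuals, and solves again. Graduated non-convexity (GNC) follows the same pattern with fractional weights [2]–[4]. Neither needs to know the structure of the problem.

The theory in [1] does not say what the black box is worth. Its inapproximability theorem concerns worst-case linear regression, and its sub-optimality bound is evaluated only after a run. A recent survey still lists GNC as lacking optimality guarantees [5]. For arbitrary non-convex models, the closest a priori guarantee we know is that of Hegde and Baraniuk [9]. In our terms, it requires that $2k$ measurements have influence below $1/121$. We therefore ask:

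*How much robustness can be extracted from a solver for the outlier-free problem?*

**Contributions.** Our first contribution (Section III) is a limit on all algorithms that reach the problem only through the solver. With fewer than exponentially many calls, they cannot beat an explicit ratio $\mu^\star(\rho)$, which diverges at $\rho=1/4$. Beyond that value they fail even if the inliers are noiseless and almost all measurements may be rejected.

Our second contribution (Section IV) is a matching guarantee, using a number of calls that is optimal up to a factor independent of $k$.

Our third contribution (Section V) is the algorithm behind the guarantee. We also show that plain trimming of the $k$ largest residuals fails just above $1/5$, and that an $\alpha$-approximate solver moves the threshold to exactly $1/(4\alpha)$.

Section VI bounds the influence in perception problems. Proofs are in the Appendices.

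## II. Outlier Rejection: A Global-Solver Formulation

Let $\mathcal M=\{1,\dots,m\}$ index measurements of an unknown $x\in\mathbb X$. We write $h_i(x)$ for the residual $h_i(y_i,x)$ of measurement $y_i$, a vector in a Euclidean space. The domain and the residuals are arbitrary, provided the minima below are attained. As in [1], define

$$r(\mathcal O)=\min_{x\in\mathbb X}\sum_{i\notin\mathcal O}\|h_i(x)\|^2,\qquad r_k^\star=\min_{|\mathcal O|\le k}r(\mathcal O).\tag{1}$$

**Problem 1 (Trimmed squares with ratio $\mu$).** Given $1\le k<m$, find $\mathcal O\subseteq\mathcal M$ with $|\mathcal O|\le k$ and $r(\mathcal O)\le\mu\,r_k^\star$.

The Minimally Trimmed Squares (MTS) problem of [1] asks for the least number $k^\star$ of rejections that brings the residual below a bound $\epsilon$. Testing $\mathcal O=\emptyset$ and then solving Problem 1 for $k=1,2,\dots$ gives residual at most $\mu\epsilon$ with at most $k^\star$ rejections.

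**Assumption 1 (Global solver).** Given weights $w\in[0,\infty)^m$, a solver returns a minimizer $x$ of $\sum_iw_i\|h_i(x)\|^2$. We identify $x$ with the list of all its residuals. Ties may be broken arbitrarily.

**Definition 2 (General-purpose algorithm).** An algorithm is *general-purpose* if it learns about the instance only by calling the solver. It may know $m$, $k$, and the bound $\rho$ below. It may also use randomness and unlimited computation.

This covers ADAPT, GNC, iteratively reweighted least squares, and the fitting of random subsets.

**Definition 3 (Influence).** An instance has *influence at most $\rho$* if, for all $x,x'\in\mathbb X$ and all $|\mathcal O|\le k$,

$$\sum_{i\in\mathcal O}\|h_i(x)-h_i(x')\|^2\le\rho\sum_{i\in\mathcal M}\|h_i(x)-h_i(x')\|^2.\tag{2}$$

Conditions of this form appear in [9], [10]. If $h_i(x)=y_i-f_i(x)$, then (2) does not involve the $y_i$, so it does not restrict the outliers' values.

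**Example 4 (Equally informative measurements).** If $\|h_i(x)-h_i(x')\|$ does not depend on $i$, the influence is the outlier rate $k/m$. This happens when one averages measurements of a single rotation or pose.

**Remark 5 (Well-posedness).** Suppose $x$ and $x'$ have residual errors $\epsilon$ and $\epsilon'$ after $k$ rejections each. Applying the triangle inequality to the measurements kept by both gives

$$(1-2\rho)\sum_i\|h_i(x)-h_i(x')\|^2\le(\sqrt\epsilon+\sqrt{\epsilon'})^2.\tag{3}$$

Thus exhaustive search estimates $x$ stably whenever $\rho<1/2$.

Our results are expressed through $\rho_0=(2-\sqrt2)/4\approx0.146$ and

$$\mu^\star(\rho)=\begin{cases}\left(1-2\sqrt{\rho/(1-\rho)}\right)^{-1},&0<\rho\le\rho_0,\\[2pt](1-4\rho)^{-2},&\rho_0\le\rho<1/4,\\[2pt]\infty,&\rho\ge1/4.\end{cases}\tag{4}$$

The two finite branches agree at $\rho_0$.

## III. A Global Solver Cannot Cross One Quarter

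**Theorem 6 (Exponential lower bound).** In each case below there are constants $c,C>0$ with the following property. Let $k\ge C$ and $m\ge Ck$. For every general-purpose algorithm making at most $e^{ck}$ calls, there is an instance of influence at most $\rho$ on which it succeeds with probability at most $e^{-ck}$.

- **(a)** Fix $0<\rho\le1/4$ and $1\le\mu<\mu^\star(\rho)$. Success means solving Problem 1 with ratio $\mu$.
- **(b)** Fix $\rho>1/4$ and $0<\lambda<1$. The instance has $r_k^\star=0$. Success means returning $\mathcal O$ with $|\mathcal O|\le\lambda m$ and $r(\mathcal O)=0$.

The theorem needs no complexity hypothesis. By (3), it applies to instances whose solution is unique and stable. Nor is the threshold caused by a few dominant measurements: part (b) also holds with $m=4k$, where the influence is arbitrarily close to the outlier rate.

The proof hides the true model among decoys. Whatever weights are submitted, a decoy fits the heaviest measurements exactly and beats the true model on the rest.

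Below the threshold, linearly many calls remain necessary.

**Theorem 7 (Linear lower bound).** Let $0<\rho<1$ and $m\ge40k/\rho$. For every general-purpose algorithm making at most $\rho k/25$ calls, there is an instance of influence at most $\rho$ with $r_k^\star=0$ on which it finds $|\mathcal O|\le k$ with $r(\mathcal O)=0$ with probability less than $1/2$.

## IV. Performance Guarantees

**Theorem 8 (Optimal ratio).** Let $0<\rho<1/4$ and $0<\delta\le1$. On any instance of influence at most $\rho$, Algorithm 1 makes at most

$$\left\lceil\frac{1600\,k}{\delta^2\rho(1-4\rho)^2}\right\rceil$$

calls, and returns $\hat x\in\mathbb X$ and a set $\mathcal O$ of size $k$ with

$$r(\mathcal O)\le\sum_{i\notin\mathcal O}\|h_i(\hat x)\|^2\le(1+\delta)\,\mu^\star(\rho)\,r_k^\star.\tag{5}$$

For fixed $\rho$, Theorems 6–8 show that every finite ratio above $\mu^\star(\rho)$ costs $\Theta(k)$ calls, while every ratio below it costs $e^{\Omega(k)}$. By (3), the estimation error is proportional to the inlier noise, however large the outliers are. With noiseless inliers, recovery is exact.

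**Remark 9 (A posteriori bounds).** The sub-optimality bound of [1] rests on the inequality $r_k^\star\ge0$. Below one quarter, (5) supplies a lower bound on $r_k^\star$ that is tight up to a constant factor. Above one quarter, no always-valid bound computed from $e^{ck}$ calls improves on zero in the worst case. Indeed, in Appendix A the same solver answers arise from an instance with $r_k^\star=0$ and from the decoys alone, which have $r_k^\star>0$.

## V. A General-Purpose Algorithm: Odds Trimming

Set

$$t=\sqrt{\frac{\rho}{1-\rho}},\qquad s=\min\Big\{\frac t{1-t},\,1-2\rho\Big\},\tag{6}$$

$$\varphi(w)=\frac{2sw}{s^2+(2s+1)(1-w)},\qquad\eta=\frac{\delta\sqrt\rho\,(1-4\rho)}{20}.$$

The minimum in (6) is attained by its first argument exactly when $\rho\le\rho_0$. In both cases $\sqrt\rho\le s\le1/\sqrt2$.

**Algorithm 1: Odds Trimming.**

1. Set $w_i\gets1$ for all $i$.
2. Repeat $\lceil4k/\eta^2\rceil$ times:
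   - *Solve.* Call the solver on $w$, and store its answer $x$.
   - *Score.* Set $\ell_i\gets\varphi(w_i)\|h_i(x)\|^2$ and $Z\gets\sum_iw_i\ell_i$. If $Z=0$, leave the loop.
   - *Trim.* Set $w_i\gets w_i\max\{0,1-\eta\ell_i/Z\}$. If more than $k$ weights are zero, leave the loop.
   - *Readmit.* Set $w_i\gets\min\{1,cw_i\}$, where $c\ge1$ is the least value that makes $\sum_iw_i\ge m-k$.
3. Return the stored $\hat x$ whose $m-k$ smallest squared residuals have the least sum. Let $\mathcal O$ index its other $k$ residuals.

**Description.** Read $w_i$ as a degree of belief that measurement $i$ is an inlier. Then $\varphi(w_i)$ is a regularized multiple of the odds $w_i/(1-w_i)$, so a large residual counts most against a measurement that is still trusted. The trimming and readmission steps are multiplicative weights with capping [12], [16]. The choice of $\varphi$ is what produces the optimal ratio. No noise bound is needed.

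The next result compares this with the concentration step of [15], which is ADAPT's update with a fixed budget and no threshold.

**Proposition 10 (Plain trimming fails above one fifth).** Consider the iteration that starts with all measurements and, after each call, rejects exactly the $k$ largest residuals. For every $\rho>1/5$, there is an instance of influence at most $\rho$ with $r_k^\star=0$ on which it never reaches zero residual.

The solver in [1] is allowed to be approximate. Call a solver *$\alpha$-approximate* if its answer costs at most $\alpha\ge1$ times the minimum.

**Proposition 11 (Approximate solvers).** With an $\alpha$-approximate solver, the threshold is $1/(4\alpha)$. If $g=1/(4\alpha)-\rho>0$, then Algorithm 1, with a different $\varphi$ and $\eta=g/6$, attains ratio $16/g^2$. If $\rho>1/(4\alpha)$, the conclusion of Theorem 6(b) holds.

## VI. Applications

We bound the influence in several problems. We report no experiments, and have not optimized the constant in the number of calls.

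**Bounded fourth moments.** Suppose all differences $e_i=h_i(x)-h_i(x')$ satisfy

$$\frac1m\sum_i\|e_i\|^4\le H^2\Big(\frac1m\sum_i\|e_i\|^2\Big)^2.$$

By Cauchy–Schwarz, the influence is at most $H\sqrt{k/m}$. Theorem 8 then tolerates any outlier rate below $1/(16H^2)$.

**Registration.** For $h_i=Rp_i-p_i'$ with unit vectors $p_i$, the squared difference is proportional to $1-(u^\top p_i)^2$, where $u$ is the axis of $R^\top R'$. The influence is therefore at most $k/(m-\lambda_{\max}(\sum_ip_ip_i^\top))$. Isotropic points tolerate any adversarial outlier rate below $1/6$.

**SLAM.** Write the residual of edge $(i,j)$ as $T_i^{-1}T_j-\bar T_{ij}$, which has the same norm as the residual in [1]. The influence then depends only on the graph. Moving one side of a cut rigidly changes only the residuals on that cut. Hence Theorem 8 requires more than $4k$ edges in every cut, and it is silent on sparse pose graphs.

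These guarantees concern adversarial outliers. They are consistent with the much higher rates of random outliers tolerated in the experiments of [1].

## VII. Related Work

### A. Robust estimation in robotics and computer vision

MTS, ADAPT, and the global-solver assumption come from [1]. Weighted calls are used in [2]–[4], and the convergence of reweighting schemes is studied in [6]. We know of no earlier optimal ratio or sharp threshold for this class of algorithms on arbitrary domains.

### B. Robust estimation in statistics and signal processing

Hegde and Baraniuk [9] separate two signals on arbitrary sets, using projections onto each, when their incoherence is below $1/11$. If one set consists of sparse errors, the squared incoherence is the influence of $2k$ measurements. Theorem 8 relaxes $1/121$ for $2k$ measurements to $1/4$ for $k$. The oracles differ: theirs changes the measured values, and ours changes the weights.

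For linear regression, Bhatia, Jain, and Kar [10] prove that plain trimming succeeds under a condition that reads $\rho<1/(2+\sqrt2)\approx0.29$ after whitening. Theorem 6 shows that no general-purpose algorithm extends this range to arbitrary models. For randomly located outliers in linear regression, Chen et al. [11] reach rate $1/3$ by alternating minimization and $1/2$ by sum-of-squares. Shen and Sanghavi [14] analyze trimming for generalized linear models. Sever [13] wraps a black-box learner, but also needs per-sample gradients.

Our upper bound follows the strategy of Zhu, Jiao, and Steinhardt [12]: find a score that separates the current weights from the true inliers, then apply a low-regret update. The new ingredient is the score and its sharp inequality, Lemma 15. Hiding a random set from an oracle is also a standard technique [18]. Our construction does so against all weight vectors while preserving (2).

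### C. Sub-optimality guarantees

Semidefinite relaxations give per-instance certificates by exploiting algebraic structure [8], which places them outside Definition 2. Carlone [7] gives a priori guarantees for such relaxations. His result under fourth moments requires a sum-of-squares certificate of the moment bound and an outlier rate below $2^{-11}H^{-2}$, and its estimate may leave $\mathbb X$. Ours allows rate $2^{-4}H^{-2}$, needs no certificate, and stays in $\mathbb X$. His result, however, needs no global solver and permits corrupted coefficient matrices.

## VIII. Conclusion

We determined the best approximation ratio obtainable by reweighting the input of a global solver, and showed that it diverges at influence one quarter. Odds trimming approaches this ratio with linearly many calls. Our hard instances are abstract, so algorithms that exploit a particular geometry, or that alter the measured values, may do better. It also remains open whether zero-one weights suffice to attain $\mu^\star$.

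## Appendix A. Proof of Theorem 6

**Construction.** Split $\mathcal M$ into blocks $\mathcal M_j$ of sizes $m_j$, for $j=1,2$. Choose outlier counts $k_1+k_2=k$ and energies $E_j>0$. Put $q_j=k_j/m_j$ and $a_j=\sqrt{E_j/m_j}$. Choose reals $\beta_j,\gamma_j$ with

$$|\beta_j|\le|\gamma_j|,\qquad(1-q_j)\beta_j^2+q_j\gamma_j^2\ge1.\tag{7}$$

Residuals lie in $\mathbb R\times\mathbb R^m$. Draw a uniformly random $k_j$-subset $\mathcal O_j$ of each block. The *planted point* $x^\circ$ has residual $(\gamma_ja_j,0)$ on $\mathcal O_j$, and $(\beta_ja_j,0)$ on $\mathcal M_j\setminus\mathcal O_j$.

Fix $\xi,\zeta\in(0,1/8]$. Assume $m_j\ge1/\zeta$, and let $n_j=\lceil\zeta m_j\rceil\le2\zeta m_j$. For each $T=T_1\cup T_2$ with $T_j\subseteq\mathcal M_j$ and $|T_j|=n_j$, define a *decoy* $x_T$ by

$$h_i(x_T)=\begin{cases}0,&i\in T,\\((1-\xi)a_j,\ \tau u_T),&i\in\mathcal M_j\setminus T,\end{cases}\qquad u_T=\sum_j\frac{\mathbf 1_{T_j}}{\sqrt{n_j}},\qquad\tau^2=\frac{\xi^2E_{\min}}{2m}.$$

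Since $\|\tau u_T\|\le\xi a_j$, the squared residual on $\mathcal M_j\setminus T$ lies between $(1-\xi)^2a_j^2$ and $(1-\xi)a_j^2$. The domain consists of $x^\circ$ and all decoys. The solver breaks ties in favor of decoys, in a fixed order.

**Lemma 12 (Hiding).** For fixed $w$, the solver returns $x^\circ$ with probability at most $\sum_{j:k_j>0}e^{-\xi^2\zeta k_j/2}$.

*Proof.* Let $T_j$ index the $n_j$ largest weights in block $j$, and let $\bar w$ be the least of them. Put $v_i=\min\{w_i,\bar w\}$ and $W=\sum_{\mathcal M_j}v_i\ge n_j\bar w$. On this block, $x_T$ costs at most $(1-\xi)a_j^2W$.

The Chernoff bound says that a sum of $[0,1]$-valued samples with expectation $\Lambda$ falls below $(1-\xi)\Lambda$ with probability at most $e^{-\xi^2\Lambda/2}$. It remains valid for sampling without replacement [17, Theorem 4]. Applied to $v_i/\bar w$, with $\Lambda\ge q_jn_j\ge\zeta k_j$, it gives

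$$\sum_{\mathcal O_j}v_i\ge(1-\xi)q_jW$$

except with probability $e^{-\xi^2\zeta k_j/2}$. If $k_j=0$ or $\bar w=0$, this inequality always holds.

When it holds, (7) shows that $x^\circ$ costs at least

$$a_j^2W\big[\beta_j^2+(1-\xi)q_j(\gamma_j^2-\beta_j^2)\big]\ge(1-\xi)a_j^2W$$

on the block. Summing over the blocks proves the claim. ∎

Let $\bar x$ be an auxiliary point with residual $(a_j,0)$ throughout block $j$. Let $D$ be the sum of the numbers $\|h_i(\bar x)-h_i(x^\circ)\|^2$, and $U$ the sum of the $k$ largest.

**Lemma 13 (Influence).** Put $\nu^2=2(\zeta+\xi^2)(E_1+E_2)$. If $\nu<\sqrt D$, the influence is at most

$$\max\left\{\frac{k/m+4\zeta E_{\max}/(\xi^2E_{\min})}{1-4\zeta},\ \left(\frac{\sqrt U+\nu}{\sqrt D-\nu}\right)^2\right\}.\tag{8}$$

*Proof.* For two decoys, let $V=\|u_T-u_{T'}\|^2=\sum_j|T_j\triangle T_j'|/n_j$. Their squared difference is $\tau^2V$ on each measurement outside $T\cup T'$, and there are at least $(1-4\zeta)m$ of these. It vanishes on $T\cap T'$, and its sum over $T\triangle T'$ is at most $2\zeta E_{\max}V$. This gives the first term.

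For a decoy and $x^\circ$, note that $\sum_i\|h_i(x_T)-h_i(\bar x)\|^2\le\nu^2$. The triangle inequality gives the second term. ∎

**Simulation.** Fix the algorithm's random choices and run it on the decoys alone. Append one call, with weights $\mathbf 1_{\mathcal M\setminus\mathcal O}$, where $\mathcal O$ is its output. These calls do not depend on $x^\circ$.

In both cases below, every nonzero $k_j$ is $\Omega(k)$. Take $c$ small and $C$ large. By Lemma 12 and a union bound, adding $x^\circ$ changes none of the answers, except with probability $e^{-ck}$. The output is then the same, and $r(\mathcal O)$ is attained by a decoy. By averaging, this holds for some fixed $x^\circ$ with the same probability over the algorithm's choices. It remains to choose parameters for which every decoy is a failure.

**Case (a).** Choose $\rho'<\rho$ with $\mu^\star(\rho')>\mu$, and define $t,s$ by (6) at $\rho'$. Put $q=(1-s)/2\ge\rho'$ and $E=s^2(q/\rho'-1)\ge0$. Consider

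$$S=\frac{qs^2}{s^2+E},\qquad R=\frac{1-q+E}{(1-q)(1-2s)^2+E}.$$

Then $S=\rho'$. If $s=1-2\rho'$, we have $E=0$ and $R=(1-4\rho')^{-2}$. If $s=t/(1-t)$, we use $1/\rho'=1+t^{-2}$ and $s/t=1+s$ to obtain

$$1-\frac1R=\frac{4s(1+s)}{1+2s+s^2/\rho'}=\frac{2s}{1+s}=2t.$$

In both cases $R=\mu^\star(\rho')$. Increase $E$ slightly, so that $E>0$, $S<\rho$, and $R>\mu$.

For the first block take $k_1=k$, $m_1=\lceil k/q\rceil$, and $E_1=1$. With $s_1=1-2q_1$, take $\beta_1=1-2s_1$ and $\gamma_1=1+2s_1$. For the second block take $k_2=0$, $E_2=E$, and $\beta_2=\gamma_2=-1$. Then (7) holds, with equality in its second part, and

$$U\le4s_1^2q_1+4Ek/m_2,\qquad D=4s_1^2+4E,\qquad r_k^\star\le(1-q_1)(1-2s_1)^2+E.$$

After any $k$ rejections, every decoy costs at least

$$(1-\xi)^2\big[(1-q_1-2\zeta)+E(1-k/m_2-2\zeta)\big].$$

Choose $\xi$ small, then $\zeta$ small relative to $\xi^2$, then $C$ large. Now (8) is arbitrarily close to $S<\rho$. The ratio of the last display to the bound on $r_k^\star$ is arbitrarily close to $R>\mu$.

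**Case (b).** Choose $\theta\in(0,1/2)$ with $\frac1{4(1-\theta)}+2\theta<\rho$. Take $k_2=\lceil\theta k\rceil$, $k_1=k-k_2$, and $m_1=4k_1$. Set

$$E_1=1,\quad E_2=\theta,\quad\beta_1=\beta_2=0,\quad\gamma_1=2,\quad\gamma_2=q_2^{-1/2}.$$

Then (7) holds and $r_k^\star=0$. The squared differences between $\bar x$ and $x^\circ$ all equal $1/m_1$ on the first block, and sum to at most $2\theta$ on the second. Hence $D\ge1$ and $U\le k/m_1+2\theta$.

Choose $\xi,\zeta,C$ in the same order as before, with $2\zeta<1-\lambda$. Then (8) is at most $\rho$. Every decoy has at least $(1-2\zeta)m>\lambda m$ nonzero residuals, so it is a failure.

The same argument with only the first block, and $k_1=k$, proves (b) for $m=4k$. ∎

## Appendix B. Proof of Theorem 7

Let $n=\lfloor\rho m/8\rfloor\ge\rho m/10$ and $K=2m$. Put $a_j=K^{-2j}$ for $1\le j\le k$, and $a_{k+1}=0$. Draw a uniformly random sequence $o_1,\dots,o_k$ of distinct measurements.

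For each *level* $1\le j\le k+1$ and each $n$-set $T$, define a point $x_{j,T}$ whose residuals have two components:

- The first is $Ka_l-a_j$ at measurement $o_l$ for $l\le\min\{j,k\}$, and zero elsewhere.
- The second is zero on $T$, and is the vector $a_j\mathbf 1_T/\sqrt n$ elsewhere.

Level $k+1$ is a single point, which shows that $r_k^\star=0$. Every other point has more than $k$ nonzero residuals. Success therefore requires $o_k\in\mathcal O$.

*Influence.* For two points of the same level, the count in Lemma 13 gives a share of at most $(k+n)/(m-2n)<\rho$. For $x_{j,T}$ and a point of higher level, every squared difference is at most $5a_j^2$, and those outside $T$ are at least $a_j^2/4$. The share is at most $20k/(m-n)<\rho$.

*Information in one call.* Let the solver break ties by lowest level, and then by a fixed order on sets. Let $T$ index the $n$ largest weights, and suppose $o_j\in T$.

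Compare $x_{j,T}$ with any point of higher level. No first component of $x_{j,T}$ is larger, and at $o_j$ it saves at least

$$w_{o_j}a_j^2\big[(K-\tfrac12)^2-(K-1)^2\big]\ge m\,w_{o_j}a_j^2.$$

This covers the entire cost of its second components. The answer thus has level at most $j$, and is determined by $w$ and $o_1,\dots,o_j$.

To answer a call, reveal the sequence until the revealed prefix meets $T$ or is complete. Each new element lies in $T$ with conditional probability at least $n/m$. A call therefore reveals at most $10/\rho$ elements in expectation.

By Markov's inequality, $o_k$ is revealed with probability at most $2/5$. Otherwise it is uniform among the unrevealed measurements, and lies in an output of size at most $k$ with probability at most $k/(m-k)\le1/39$. The sum is below $1/2$, and averaging gives a fixed instance. ∎

## Appendix C. Proof of Theorem 8

Let $x^\circ$ and $\mathcal O^\circ$ attain $\epsilon=r_k^\star$, and put $\mathcal I=\mathcal M\setminus\mathcal O^\circ$. At an iteration with weights $w$ and answer $x$, write

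$$p_i=1-w_i,\quad a_i=h_i(x),\quad b_i=h_i(x^\circ),\quad e_i=b_i-a_i,\quad A=\sum_{\mathcal I}\|a_i\|^2,$$

$$G=Z-\sum_{\mathcal I}\ell_i=\sum_{\mathcal O^\circ}w_i\ell_i-\sum_{\mathcal I}p_i\ell_i.$$

Call the iteration *informative* if $G\ge\eta Z>0$. We show that few iterations can be informative, and that every iteration with large $A$ is informative.

**Lemma 14 (Progress).** For any $\varphi\ge0$ and $\eta\le1/20$, some executed iteration is not informative.

*Proof.* Suppose all are informative. Consider

$$\Phi(w)=\sum_{\mathcal I}(w_i-1-\ln w_i)+\sum_{\mathcal O^\circ}w_i\ge0,$$

which starts at most $k$. Since $\sum_{\mathcal I}\ell_i/Z\le1-\eta$, the weights on $\mathcal I$ stay positive. Hence the loop never exits early.

The trimming step changes $\Phi$ by

$$-\sum_{\mathcal I}\ln(1-\eta\ell_i/Z)-\sum_iw_i\min\{1,\eta\ell_i/Z\}.$$

The first term is at most $-\ln(1-\eta(1-\eta))\le\eta-\eta^2/3$. The second sum equals $\eta$ unless a positive weight becomes zero. That happens in at most $k$ iterations, because zero weights stay zero. In those iterations $\Phi$ grows by at most $\eta$.

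Readmission does not increase $\Phi$. As $c$ grows from $1$ to its final value,

$$\frac{d\Phi}{d\ln c}=\sum_{i:w_i<1}(w_i-\mathbf 1_{i\in\mathcal I})\le\sum_iw_i-|\mathcal I|\le0.$$

After $n$ iterations, therefore, $0\le k+k\eta-(n-k)\eta^2/3$. This forces $n<4k/\eta^2$, a contradiction. ∎

**Lemma 15 (Score inequality).** At every iteration, $G\ge\omega\,(A-\mu^\star(\rho)\epsilon)$, where $\omega\ge(1-4\rho)/4$ depends only on $\rho$.

*Proof.* Drop the index $i$ and put $N=s^2+(2s+1)p$, so that $\varphi=2sw/N$. We use $\|b\|^2-\|a\|^2=2\langle a,e\rangle+\|e\|^2$ to expand two squares. On $\mathcal O^\circ$ we take

$$\frac{\|Ne-2swa\|^2}{N}=(p+s^2+2s)\|e\|^2-2sw(\|b\|^2-\|a\|^2)+2sw\ell.\tag{9}$$

On $\mathcal I$, using also $(s+p)^2=N-pw$, we take

$$\begin{aligned}\frac{\|Ne+2s(s+p)a\|^2}{N}={}&(p-s^2)\|e\|^2-2sw(\|b\|^2-\|a\|^2)-2sp\ell\\&+2s(1+s)\|b\|^2-2s(1-s)\|a\|^2.\end{aligned}\tag{10}$$

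Let $D_{\mathcal O}$ and $D_{\mathcal I}$ be the sums of $\|e_i\|^2$ over $\mathcal O^\circ$ and $\mathcal I$, and let $D_p=\sum_ip_i\|e_i\|^2$. Global optimality of $x$ gives $\sum_iw_i(\|b_i\|^2-\|a_i\|^2)\ge0$. Summing the nonnegative quantities (9) and (10) thus yields

$$2s\big[G-(1-s)A+(1+s)\epsilon\big]\ge s^2D_{\mathcal I}-D_p-(s^2+2s)D_{\mathcal O}.$$

Since $p\in[0,1]^m$ and $\sum_ip_i\le k$, condition (2) bounds both $D_p$ and $D_{\mathcal O}$ by $\rho(D_{\mathcal I}+D_{\mathcal O})\le t^2D_{\mathcal I}$. Consequently,

$$G\ge(1-s)A-(1+s)\epsilon-\frac{(1+s)^2t^2-s^2}{2s}\,D_{\mathcal I}.\tag{11}$$

If $\rho\le\rho_0$, then $(1+s)t=s$ and the last term vanishes. Also $(1+s)/(1-s)=1/(1-2t)=\mu^\star(\rho)$. The claim holds with $\omega=1-s>1/4$.

If $\rho>\rho_0$, then $s=1-2\rho$ and $(1+s)^2t^2-s^2=1-2s^2\ge0$. Put $z=2s-1=1-4\rho$. Young's inequality gives

$$D_{\mathcal I}\le(1+z)A+(1+1/z)\epsilon=2s(A+\epsilon/z).$$

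Substituting in (11) gives $G\ge sz\,(A-\epsilon/z^2)$. The claim holds with $\omega=sz\ge z/2$. ∎

To finish, suppose $A>(1+\delta)\mu^\star(\rho)\epsilon$ at some iteration. By Lemma 15, $G\ge\delta(1-4\rho)A/8>0$. Moreover $\sum_{\mathcal I}\ell_i\le\varphi(1)A\le2A/\sqrt\rho$. Hence $G\ge\frac54\eta\,(Z-G)$, which implies $G\ge\eta Z>0$. The iteration is informative.

By Lemma 14, some stored answer therefore has $A\le(1+\delta)\mu^\star(\rho)\epsilon$. Its $m-k$ smallest squared residuals sum to at most $A$, which proves (5). ∎

## Appendix D. Proofs of Propositions 10 and 11

**Proposition 10.** Let $m=5j$ and $k=j+1$. Take three points with the following scalar residuals.

| | measurement $1$ | set $J$ of size $j$ | set $P$ of size $j$ | other $3j-1$ |
|---|---|---|---|---|
| $x^\circ$ | $L$ | $2$ | $0$ | $0$ |
| $x'$ | $L-1$ | $1$ | $1+1/K$ | $1$ |
| $x''$ | $L-K$ | $K$ | $K+1$ | $K$ |

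Rejecting $\{1\}\cup J$ shows that $r_k^\star=0$. The influence is at most $\frac{j+1}{5j}\big(\frac{K+1}{K-2}\big)^2$, which is below $\rho$ for large $j$ and $K$.

For $L$ large enough, the first call returns $x''$, and $\{1\}\cup P$ is rejected. The remaining costs are $4j$ for $x^\circ$, $4j-1$ for $x'$, and $K^2(4j-1)$ for $x''$. The solver returns $x'$, whose $k$ largest residuals are again on $\{1\}\cup P$. The iteration is stuck. ∎

**Proposition 11, upper bound.** We keep the notation of Appendix C, and put $D=D_{\mathcal I}+D_{\mathcal O}$. Let $\bar\rho=1/(4\alpha)$ and

$$B=(2\alpha-1)(p-\bar\rho)+2\alpha(1-\bar\rho),\qquad N=B-\alpha w,\qquad\varphi=\alpha-1+\frac{\alpha^2w}{N}.$$

Then $N=(3\alpha-1)p+(2\alpha-1)^2/(4\alpha)>0$. Also $0\le B\le4\alpha$ and $0\le\varphi\le5\alpha$.

On $\mathcal O^\circ$, expanding $\|Ne-\alpha wa\|^2\ge0$ gives

$$w\ell\ge w(\alpha\|b\|^2-\|a\|^2)-B\|e\|^2.$$

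On $\mathcal I$, the identity $(1+B-2\alpha)N-\alpha pB=(2\alpha-1)^2(p-\bar\rho)^2$ gives $p\varphi\le w+B-2\alpha$. Since $\big|\|e\|^2-\|a\|^2\big|\le\|b\|^2+2\|a\|\|b\|$, it follows that

$$-p\ell\ge w(\alpha\|b\|^2-\|a\|^2)-(B-2\alpha)\|e\|^2-3\alpha\|b\|^2-4\alpha\|a\|\|b\|.$$

Sum these inequalities, and use the solver's guarantee together with $D_p,D_{\mathcal O}\le\rho D$. We obtain

$$G\ge(4\alpha-1)gD-3\alpha\epsilon-4\alpha\sqrt{A\epsilon}.$$

If $A>16\epsilon/g^2$, then $D\ge(\sqrt A-\sqrt\epsilon)^2\ge(15/16)^2A$, and hence $G\ge\alpha gA$. Since $\sum_{\mathcal I}\ell_i\le5\alpha A$, the iteration is informative for $\eta=g/6$. Lemma 14 concludes the proof.

**Proposition 11, lower bound.** Repeat case (b) of Appendix A with $m_1=\lfloor4\alpha k_1\rfloor$, choosing $\theta$ so that $\frac1{4\alpha(1-\theta)}+2\theta<\rho$. Condition (7) now holds with $1/\alpha$ in place of $1$.

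The proof of Lemma 12 then shows that, with the same probability, the best decoy costs at most $\alpha$ times as much as $x^\circ$. Let the solver return that decoy whenever this holds. For the appended call every decoy has positive cost, so $x^\circ$ does too, and $r(\mathcal O)>0$. ∎
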